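# Minimax Estimation and Hierarchical Selection of Varying Coefficient Interactions with Persistent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the index of a varying coefficient model is time and the covariates move continuously with it, an interaction can be imitated by changes in the main effects. We determine the exact cost of this confounding for every fixed set of monomial terms. We assume $\alpha$-Hölder coefficients with $\alpha\ge1$, equally spaced times, and Gaussian errors independent of the covariates. The covariate paths have known roughness exponents $H_j\in[0,1)$ and satisfy moment and nondeterminism conditions. Conditionally on the design, each coefficient has pointwise minimax rate $n^{-\alpha/(2\alpha R+1)}$ with an explicit $R$. For a maximal term $x^a$ of a hierarchical model, $R=\prod_j(1-H_j/\alpha)^{-a_j}$, and the detection threshold in $L_2$ is of order $n^{-2\alpha/(4\alpha R+1)}$. A cascade of local fits attains both rates. In the same conditional sense, one estimator has the oracle property uniformly over all hierarchical submodels, with no condition on signal strength. If every $H_j$ is positive, no estimator keeps this property once a nonhierarchical submodel is added. For Brownian covariates we also obtain the unconditional minimax rate, whose exponent decreases geometrically with the order of the interaction.

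**Keywords:** varying coefficient model; interaction term; hierarchical structure; persistent covariates; minimax rate; oracle property

## 1. Introduction

The varying coefficient (VC) model [1] with pairwise interactions has the form

$$Y=\beta_0(U)+\sum_{j=1}^d X_j\beta_j(U)+\sum_{j<k}X_jX_k\phi_{jk}(U)+\varepsilon, \tag{1}$$

where the coefficients are smooth functions of an index $U$. Li, Li and Feng [2] studied this model under the hierarchy requirement, which admits an interaction only together with its main effects. They extended the kernel Lasso of Wang and Xia [3], with the aims of finding the true terms and estimating them as accurately as an oracle who knows the model. Their motivating example, from Fan and Zhang [4], takes $U$ to be time and the covariates to be pollutant levels.

The usual VC theory needs the covariates to vary substantially within every short interval of $U$, so that the local design matrix is nonsingular. This applies to [2–4], to the minimax theory of Klopp and Pensky [5], and to the time series theory of Zhang and Wu [6]. The requirement fails for *persistent* covariates, which follow continuous random paths. Phillips, Li and Gao [7] discovered the resulting degeneracy for integrated regressors, and Li, Phillips and Gao [8] developed its limit theory further. Both papers analyze kernel estimators for terms that are linear in the covariates. The importance of fine-scale covariate variation is also known from spatial confounding [9]. We know of no optimal rates for interactions in this setting.

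Interactions raise a particular difficulty. If $\bar X_j$ is a smoothed version of the path $X_j$, then

$$\phi X_1X_2=(\phi\bar X_2)X_1+(\phi\bar X_1)X_2-\phi\bar X_1\bar X_2+\phi\,(X_1-\bar X_1)(X_2-\bar X_2).$$

Apart from the small last term, the interaction is itself a VC model with main effects only. The closest mathematical result is due to Hairer and Mattingly [10]: if a polynomial in Brownian motion with Lipschitz coefficients is uniformly small, so are its coefficients. Optimal statistical rates require the sharp exponent in such a bound, a version with noise, and a matching construction.

This confounding also changes the role of hierarchy. The principle is usually defended by invariance under shifts of the covariates [11] or by economy of measurement [12]. For constant coefficients, the minimax bounds of She, Wang and Jiang [13] under hierarchy are within logarithmic factors of the Lasso rate. With persistent covariates, hierarchy decides which powers of $n$ can be attained adaptively.

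We prove three main results. First, we find the conditional minimax rate of every coefficient in every monomial model, without logarithmic gaps. Each factor of an interaction has a cost, and these costs multiply. For Brownian covariates we find the unconditional rate too. Second, we give a hierarchical selection procedure with optimal detection thresholds and a uniform oracle property. Third, when all covariates are persistent, we show that the hierarchical models form a maximal family on which that property can hold.

The estimator iterates the idea of undersmoothing and then smoothing again [4]. It treats one degree at a time, as the proof in [10] does. The quadratic test and its random-sign lower bound follow Ingster and Suslina [14]. The main new tool is a multiscale construction that hides an interaction in the other coefficients (Lemma A3).

Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 gives examples and comparisons, including the sharp exponent in the bound of [10]. Section 5 concludes. All proofs are in Appendix A.

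## 2. Modeling and Estimation

Let $\mathcal A\subset\mathbb N_0^d$ be a fixed finite set of multi-indices. We observe $X_i=X(U_i)\in\mathbb R^d$ and

$$Y_i=P_{\theta(U_i)}(X_i)+\varepsilon_i,\qquad P_\theta(x)=\sum_{a\in\mathcal A}\theta_ax^a,\qquad U_i=\frac in,\quad 1\le i\le n. \tag{2}$$

The model $\mathcal A$ is *hierarchical* if $b\le a\in\mathcal A$ implies $b\in\mathcal A$, where the order is coordinatewise. The smallest hierarchical set containing a set $\mathcal S$ is its closure $\bar{\mathcal S}$.

Fix $\alpha\ge1$ and $L>0$, and put $\nu=\lceil\alpha\rceil-1$. The class $\mathcal H(\mathcal S)$ consists of those $\theta$ with $\theta_a\equiv0$ for $a\notin\mathcal S$ whose components on $[0,1]$ satisfy

$$\max_{0\le l\le\nu}\|\theta_a^{(l)}\|_\infty\le L,\qquad |\theta_a^{(\nu)}(t)-\theta_a^{(\nu)}(t')|\le L|t-t'|^{\alpha-\nu}.$$

The target is $\theta_a(u)$ for a fixed $u\in(0,1)$. We identify $u$ with its nearest design point, at a negligible cost $O(1/n)$.

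Over a time span $h$, covariate $j$ moves by about $h^{H_j}$. Independent observations have $H_j=0$, and Brownian motion has $H_j=1/2$. Let $J=\{j:H_j>0\}$. For $\mu\ge1$, define the cost of the derivative $\partial^b$ in $x$ by

$$R_\mu(b)=\prod_{j=1}^d(1-H_j/\mu)^{-b_j}.$$

The cost $R_\mu(a;\mathcal A)$ of a coefficient is the least $\rho$ for which there are numbers $q_b$ with

$$\theta_a=\sum_{b\in\bar{\mathcal A}:\,R_\mu(b)\le\rho}q_b\,\partial^bP_\theta(1,\dots,1)\qquad\text{for all }\theta\in\mathbb R^{\mathcal A}. \tag{3}$$

We write $R$ for $R_\alpha$. If $\mathcal A$ is hierarchical, then

$$R_\mu(a;\mathcal A)=\max\{R_\mu(b):a\le b\in\mathcal A\}. \tag{4}$$

Indeed, Taylor's formula gives (3) with $q_b=(-1)^{|b-a|}/\{a!(b-a)!\}$ for $b\ge a$ and $q_b=0$ otherwise. Conversely, let $a\le b\in\mathcal A$. The polynomial $\prod_j(x_j-1)^{b_j}$ belongs to the model and contains $x^a$, and $\partial^b$ is its only nonzero derivative at $(1,\dots,1)$.

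Define the derivative curves $F_b(t)=\partial^bP_{\theta(t)}(X(t))$. Applying (3) to the vector $(\theta_c(u)X(u)^c)_{c\in\mathcal A}$ gives

$$\theta_a(u)=\sum_bq_b\,X(u)^{b-a}F_b(u). \tag{5}$$

It therefore suffices to estimate these curves.

Let $\mathcal P$ be the space of polynomials in $(s,z)\in\mathbb R^{1+d}$ of total degree at most $D=\lceil\alpha\rceil+\max_{a\in\mathcal A}|a|$. A *block* consists of $m$ equally spaced design points $t+hs_i$, where $s_i=i/m$ for $0\le i<m$. Put

$$Z(s)=\big(h^{-H_j}\{X_j(t+hs)-X_j(t)\}\big)_{j\le d}.$$

Given values $y(t+hs_i)$, let $\hat Q\in\mathcal P$ minimize $\sum_i\{y(t+hs_i)-Q(s_i,Z(s_i))\}^2$, and set

$$(\mathcal L_{c,h}y)(t)=h^{-H\cdot c}\,\partial_z^c\hat Q(0,0).$$

Applied to consecutive blocks, $\mathcal L_{c,h}$ turns a sequence on a fine grid into one on a grid of mesh $h$. The *cascade estimator* is computed as follows.

1. Write $b=b^\circ+e_{j_1}+\dots+e_{j_k}$, where $j_l\in J$ and $b^\circ$ vanishes on $J$. Set $c_l=e_{j_l}$ for $l\le k$ and $c_{k+1}=0$, and then add $b^\circ$ to $c_1$.
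2. Given a final bandwidth $h$, set
$$h_{k+1}=h,\qquad h_l^{\,\mu-H_{j_l}}=h_{l+1}^{\,\mu}\quad(l=k,\dots,1). \tag{6}$$
Thus $h_1=h^{R_\mu(b)}$. Round so that each $nh_l$ is an integer dividing the next. In all uses below, this changes the bandwidths by factors $1+o(1)$.
3. Apply $\mathcal L_{c_1,h_1},\dots,\mathcal L_{c_{k+1},h_{k+1}}$ in turn to the responses in $[t,t+h)$. Call the result $\hat F_b(t;h)$.

We use $\mu=\alpha$ except in Theorem 4. A fit over a span $h_l$ then has bias of order $h_l^\alpha$. Differentiation increases this to $h_l^{\alpha-H_{j_l}}$, which by (6) is the bias level of the next fit.

Put

$$\delta_n(\rho)=n^{-\alpha/(2\alpha\rho+1)},\qquad \tau_n(\rho)=n^{-2\alpha/(4\alpha\rho+1)}.$$

Let $\hat F_b(u)$ be the cascade with $h^\alpha=\delta_n(R(b))$. For a known model, substituting it in (5) defines $\hat\theta_a(u)$.

For selection within a hierarchical set $\mathcal A$ of candidates, take instead $h^\alpha=\tau_n(R(b))$ and compute

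$$T_b=h\sum_{t\in\{h,2h,\dots\},\ t+h\le1}\big\{\hat F_b(t;h)^2-V_t\big\},\qquad V_t=\operatorname{Var}\{\hat F_b(t;h)\mid X\}.$$

With a tuning constant $\lambda$, let $\hat{\mathcal S}$ be the closure of

$$\big\{b\in\mathcal A:\ T_b>\lambda^2\tau_n(R(b))^2\ \text{ or }\ |\hat F_b(u)|>\lambda\delta_n(R(b))\big\}.$$

The estimator after selection is

$$\hat\theta^\lambda_a(u)=\sum_{a\le b\in\hat{\mathcal S}}\frac{(-X(u))^{b-a}}{a!\,(b-a)!}\,\hat F_b(u). \tag{7}$$

## 3. Theoretical Properties

The following conditions concern $X_0,\dots,X_n$, with $U_0=0$. Their constants do not depend on $n$, and each $H_j$ lies in $[0,1)$.

**C1.** For every $p\ge1$, $\ E|X_{ij}|^p\le C_p$ and $E|X_{ij}-X_{i'j}|^p\le C_p|U_i-U_{i'}|^{pH_j}$.

**C2.** For $i<i'$, the vector $\big((U_{i'}-U_i)^{-H_j}(X_{i'j}-X_{ij})\big)_{j\le d}$ has a conditional density given $X_0,\dots,X_i$ that is bounded by a constant.

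**C3.** The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, and they are independent of the covariates.

Conditions C1 and C2 hold for independent copies of a vector with a bounded density and all moments. They hold for Brownian motion with nonsingular covariance, and so for a Gaussian random walk divided by $\sqrt n$. They also hold for fractional Brownian motion, whose moving average representation gives a conditional variance of at least a constant times $(U_{i'}-U_i)^{2H}$. Independent groups of covariates of these kinds may be combined.

We say that a statement holds *with design probability* $1-\gamma$ if, for all large $n$, it holds on an event of at least that probability which is determined by the covariates and does not depend on $\theta$. We write $\xi_n\asymp_px_n$ if both $\xi_n/x_n$ and $x_n/\xi_n$ are $O_p(1)$.

Theorems 1–3 are conditional on the design: the worst case over $\theta$ is taken after the covariates are drawn. Their guarantees thus allow any relation between the coefficient curves and the covariate paths.

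**Theorem 1.** *Under C1–C3, for every finite $\mathcal A$ and every $a\in\mathcal A$,*

$$\inf_{\tilde\theta}\ \sup_{\theta\in\mathcal H(\mathcal A)}\Big(E_\theta\big[\{\tilde\theta-\theta_a(u)\}^2\mid X\big]\Big)^{1/2}\ \asymp_p\ \delta_n(R(a;\mathcal A)).$$

*The infimum is over all estimators, and $\hat\theta_a(u)$ attains the rate.*

If all $H_j=0$, this is the classical rate $n^{-\alpha/(2\alpha+1)}$ in every model. With persistent covariates, (4) shows that a main effect inherits the rate of the most costly interaction containing it. An unnecessary interaction can thus cost a power of $n$, even in fixed dimension. The next theorem shows that selection removes this loss.

**Theorem 2.** *Suppose that C1–C3 hold, $\mathcal A$ is hierarchical and $0<\gamma<1$.*

*(1) There are constants $\lambda$ and $C$ such that the following holds with design probability $1-\gamma$. For every $\theta\in\mathcal H(\mathcal A)$, with support $\mathcal S=\{a:\theta_a\not\equiv0\}$, the conditional probability is at least $1-\gamma$ that:*

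- *$\hat{\mathcal S}\subset\bar{\mathcal S}$;*
- *$|\hat\theta^\lambda_a(u)-\theta_a(u)|\le C\delta_n(R(a;\bar{\mathcal S}))$ for all $a\in\bar{\mathcal S}$; and*
- *$\hat{\mathcal S}$ contains every maximal element $b$ of $\mathcal S$ with $\|\theta_b\|_2\ge C\tau_n(R(b))$.*

*(2) Let $b$ be maximal in a hierarchical set $\mathcal S$. There is $\eta>0$ such that, with design probability $1-\gamma$, every test of $\theta_b\equiv0$ against $\|\theta_b\|_2\ge\eta\tau_n(R(b))$ within $\mathcal H(\mathcal S)$ has worst-case conditional error probabilities summing to at least $1-\gamma$. This remains true if all other coefficients in $\mathcal S$ are known to be at least $L/4$.*

In particular, a hierarchical model is recovered exactly when its maximal terms exceed their thresholds. The estimation bound needs no condition on signal strength.

Say that an estimator $\tilde\theta$ has the *uniform oracle property* on a family of submodels of $\mathcal A$ if, for some $C$, the following holds with design probability $3/4$. For every $\mathcal S$ in the family and every $\theta\in\mathcal H(\mathcal S)$, with conditional probability at least $3/4$,

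$$\tilde\theta_a=0\quad(a\notin\mathcal S),\qquad |\tilde\theta_a-\theta_a(u)|\le C\delta_n(R(a;\mathcal S))\quad(a\in\mathcal S).$$

By Theorem 2, the estimator (7) has this property on all hierarchical submodels, including the empty one.

**Theorem 3.** *Suppose that C1–C3 hold, $\mathcal A$ is hierarchical and all $H_j>0$. Let $\tilde\theta$ have the uniform oracle property on the hierarchical submodels of $\mathcal A$. For every $\mathcal S\subset\mathcal A$ and $a\in\bar{\mathcal S}$, there is $\eta>0$ such that, with design probability $1/2$,*

$$\sup_{\theta\in\mathcal H(\mathcal S)}\Pr\nolimits_\theta\big\{|\tilde\theta_a-\theta_a(u)|\ge\eta\,\delta_n(R(a;\bar{\mathcal S}))\mid X\big\}\ge\frac12 .$$

*Consequently, no estimator has the uniform oracle property on a family that strictly contains the hierarchical submodels.*

In the worst case, such an estimator must pay for the parents of every term, even when their coefficients vanish. Persistence is essential here. If all $H_j=0$, thresholding the full-model estimator at a large multiple of $\delta_n(1)$ gives the uniform oracle property on all submodels.

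One may instead fix $\theta$ before the covariates are drawn. Some biases then average out, but the cost of an interaction remains multiplicative. Let $k(a;\mathcal A)$ be the least $k$ such that $\theta_a$ is a linear combination of the derivatives $\partial^bP_\theta(1,\dots,1)$ with $|b|\le k$. In a hierarchical model, this is the highest order of a term divisible by $x^a$.

**Theorem 4.** *Suppose that C3 holds and $X$ is a Brownian motion with nonsingular covariance. For $a\in\mathcal A$, put*

$$\delta_n^*=n^{-\frac12\left(\frac{2\alpha}{2\alpha+1}\right)^{k(a;\mathcal A)+1}}.$$

*Use in (5) the cascades with $\mu=\alpha+1/2$ and $h=n^{-1/(2\mu R_\mu(b))}$. The resulting error is $O_p(\delta_n^*)$, uniformly over nonrandom $\theta\in\mathcal H(\mathcal A)$. Conversely, for some $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\sup_{\theta\in\mathcal H(\mathcal A)}\Pr\nolimits_\theta\{|\tilde\theta-\theta_a(u)|\ge\eta\delta_n^*\}\ge\frac13 .$$

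*Both statements refer to the joint law of the covariates and the errors.*

## 4. Examples and Comparisons

### 4.1. Kernel Estimation

The oracle estimator of [2] is a local constant fit with one bandwidth. Raising its polynomial degree does not make it optimal.

**Proposition 1.** *Suppose that C1–C3 hold, all $H_j>0$, and $a\ne0$ is maximal in a hierarchical model $\mathcal A$. Estimate $\theta_a(u)$ by local polynomial least squares of any fixed degree, with a nonrandom bandwidth satisfying $h\to0$ and $nh\to\infty$. Let the kernel be nonnegative, bounded, supported on $[-1,1]$ and bounded away from zero near the origin. For every $\gamma>0$ there is $\eta>0$ such that, with design probability $1-\gamma$, the worst-case conditional root mean squared error over $\mathcal H(\mathcal A)$ is at least*

$$\eta\,n^{-(\alpha-H\cdot a)_+/(2\alpha+1)}.$$

Since $\alpha/R(a)\ge\alpha-H\cdot a$ and $R(a)>1$, this is slower than the rate of Theorem 1 by a power of $n$. If $H\cdot a\ge\alpha$, the worst-case error does not tend to zero, whereas the cascade still converges at a polynomial rate.

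**Table 1.** Exponents $e$ in $n^{-e}$ for a maximal term of order $k$ in a hierarchical model, with Brownian covariates and $\alpha=2$.

| $k$ | Conditional rate | Detection threshold | Unconditional rate | One bandwidth (conditional, at best) |
|---|---|---|---|---|
| 1 | 6/19 | 12/35 | 8/25 | 3/10 |
| 2 | 18/73 | 36/137 | 32/125 | 1/5 |
| 3 | 54/283 | 108/539 | 128/625 | 1/10 |
| 4 | 162/1105 | 324/2129 | 512/3125 | 0 |

In this setting, every coefficient of model (1) with $d\ge2$ has conditional rate $n^{-18/73}$, compared with $n^{-2/5}$ for independent covariates. Dropping the intercept does not help when $d\ge3$, because $(x_1-1)(x_2-x_3)$ vanishes together with its gradient at $(1,\dots,1)$.

An oracle who knows that $X_1X_2$ is the only term does attain $n^{-2/5}$. By Theorem 3, this gain is unavailable to an estimator with the uniform oracle property on the hierarchical models.

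### 4.2. Wiener Polynomials

For polynomials of degree $k$ with Lipschitz coefficients, Section 7 of [10] bounds the coefficients by the power $3^{-k}$ of the size of the polynomial, in a form that also lets the Lipschitz constants grow. For bounded Lipschitz norms, our lemmas show that the critical exponent is $2^{-k}$.

**Proposition 2.** *Let $X$ be a standard Brownian motion on $[0,1]$, let $\mathcal A=\{a:|a|\le k\}$ with $k\ge1$, and put $\zeta_*=(1-\frac1{2\alpha})^k$. If $0<\zeta<\zeta_*$, then almost surely there is a finite $C$ with*

$$\max_a\|\theta_a\|_\infty\le C\sup_{0\le t\le1}|P_{\theta(t)}(X(t))|^{\zeta}\qquad\text{for all }\theta\in\mathcal H(\mathcal A).$$

*If $\zeta>\zeta_*$, then almost surely there is no such $C$.*

## 5. Conclusions and Future Works

With persistent covariates, the costs of the factors of an interaction multiply. A cascade with one extra bandwidth for each persistent factor attains the optimal conditional rates for estimation and selection. When all covariates are persistent, the hierarchical models are a maximal family for the uniform oracle property.

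The results are asymptotic, and we report no numerical study. They assume a fixed set of terms, errors independent of the covariates, and known $\alpha$, $H$ and $\sigma$. The tuning constant $\lambda$ also depends on $L$ and on the constants in C1–C2. Unknown or unequal smoothness, endogenous errors and growing dimension remain open. So do the unconditional selection threshold and the unconditional rate beyond Brownian covariates.

## Appendix A

Write $\xi=O_*(x)$ if, for each $p$, we have $E|\xi|^p\le C_px^p$ for all large $n$, uniformly in the locations and indices involved. Such bounds multiply by Hölder's inequality and add by Minkowski's inequality.

We extend the design to real $t$ by linear interpolation, keeping it constant outside $[0,1]$. This preserves C1. By Kolmogorov's criterion, the paths $X_j$ with $j\in J$ are tight in $C[0,1]$.

For a block, let $\pi_i$ be the vector of monomials of $\mathcal P$ evaluated at $(s_i,Z(s_i))$, and let $G=m^{-1}\sum_i\pi_i\pi_i^\top$.

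**Lemma A1.** *Under C1–C2, for any fixed $D\ge1$ and $p\ge1$, there are $m_p$ and $C_p$ such that $E\lambda_{\min}(G)^{-p}\le C_p$ for every block with $m\ge m_p$.*

**Proof.** First take $N$ points $s'_1<\dots<s'_N$ of the block with gaps at least $1/(2N)$. Let $G'$ be the sum of their matrices $\pi\pi^\top$. Fix $Q\in\mathcal P$ with unit coefficient vector. By Lagrange interpolation in $s$, the coefficient norm of $Q(s'_l,\cdot)$ is at least $1/C_N$ for all but at most $D$ values of $l$.

The multivariate Remez inequality [15] states that

$$\sup_B|q|\le(4d|B|/|E|)^D\sup_E|q|$$

for a polynomial $q$ of degree at most $D$, a convex body $B\subset\mathbb R^d$, and a set $E\subset B$ of positive volume. Let $\eta<1$, and let $B$ be the centered cube of half-side $\eta^{-1/(2dD)}$. For each of the above $l$, the set $\{z\in B:|Q(s'_l,z)|\le2\eta\}$ then has volume at most $C_N\eta^{1/(2D)}$.

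By C2, for $l\ge2$ the conditional density of $Z(s'_l)$ given the past up to $s'_{l-1}$ is at most $C_N$. Successive conditioning gives

$$\Pr\{Z(s'_l)\in B\text{ and }|Q(s'_l,Z(s'_l))|\le2\eta\text{ for all }l\}\le C_N\eta^{(N-D-1)/(2D)}.$$

On $[0,1]\times B$ the monomial vector has norm at most $C\eta^{-1/2}$. A union bound over a net of mesh $\eta^2/C$ in the unit sphere therefore yields

$$\Pr\{\lambda_{\min}(G')\le\eta^2\}\le\Pr\{\text{some }Z(s'_l)\notin B\}+C_N\eta^{(N-D-1)/(2D)-2\dim\mathcal P}.$$

By C1, the first term on the right decays faster than every power of $\eta$. Hence $E\lambda_{\min}(G')^{-p}\le C_p$ for a large enough $N=N(p)$.

If $m\ge N$, the block contains $\lfloor m/N\rfloor\ge m/(2N)$ disjoint progressions of this kind. Thus $\lambda_{\min}(G)$ is at least $1/(2N)$ times the average of their smallest eigenvalues. Jensen's inequality completes the proof. □

**Lemma A2.** *Assume C1–C2.*

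*(1) If $m\to\infty$, then $\mathcal L_{c,h}$ has weights $O_*(h^{-H\cdot c}/m)$, and*

$$\sup_{\theta\in\mathcal H(\mathcal A)}|(\mathcal L_{c,h}F_b)(t)-F_{b+c}(t)|=O_*(h^{\alpha-H\cdot c}).$$

*(2) If $\mu=\alpha$, $h\to0$ and $nh^{R(b)}\to\infty$, then $\hat F_b(t;h)=\sum_{U_i\in[t,t+h)}w_iY_i$, where*

$$w_i=O_*\!\left(\frac{h^{\alpha-\alpha R(b)}}{nh}\right),\qquad \sup_{\theta\in\mathcal H(\mathcal A)}\Big|\sum_iw_iF_0(U_i)-F_b(t)\Big|=O_*(h^\alpha).$$

*In particular, its conditional variance is $O_*\big(h^{2\alpha}/(nh^{2\alpha R(b)+1})\big)$.*

**Proof.** (1) The $i$th weight is $c!\,h^{-H\cdot c}/m$ times a coordinate of $G^{-1}\pi_i$, so Lemma A1 bounds it. Replace each $\theta_a$ by its Taylor polynomial of degree $\nu$ at $t$. Then $F_b(t+hs)$ becomes $Q(s,Z(s))$ for some $Q\in\mathcal P$ with $\partial_z^cQ(0,0)=h^{H\cdot c}F_{b+c}(t)$, and the fit reproduces $Q$. The remainder is $O_*(h^\alpha)$ at each point, uniformly in $\theta$.

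(2) Put $h_0=1/n$. All the block sizes $h_l/h_{l-1}$ tend to infinity. Each response reaches the output through one chain of nested blocks, so its weight is a product of $k+1$ weights from part (1). By (6),

$$\prod_lh_l^{-H\cdot c_l}=(h/h_1)^\alpha,$$

which gives the bound on $w_i$.

If the noiseless input to stage $l$ has error $O_*(h_l^\alpha)$, then by part (1) its output has error $O_*(h_l^{\alpha-H\cdot c_l})$. This is $O_*(h_{l+1}^\alpha)$ for $l\le k$, and $O_*(h^\alpha)$ for $l=k+1$. The first input has no error, so induction gives the bias bound. □

The lower bounds need further notation. Fix $\mu\ge1$. Let

$$M_\rho(x)\theta=\big(\partial^bP_\theta(x)\big)_{b\in\bar{\mathcal A},\,R_\mu(b)<\rho},$$

and let $\Pi_\rho(x)$ be the orthogonal projection onto the kernel of $M_\rho(x)$. By rescaling the variables, $M_\rho(x)$ has constant rank on the set where all $x_j\ne0$. If $\mathcal A$ is hierarchical, translation shows that it has constant rank on all of $\mathbb R^d$.

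Fix a compact box $\mathcal K$ in the relevant set, with $x_j=1$ on $\mathcal K$ for $j\notin J$. The pseudoinverse $M_\rho^+$ is Lipschitz on $\mathcal K$, and $\mathrm{Id}-\Pi_\rho=M_\rho^+M_\rho$. Hence, for $x,x'\in\mathcal K$,

$$|\{\Pi_\rho(x)-\Pi_\rho(x')\}\theta|\le C|x-x'|\,|M_\rho(x)\theta|+C|\{M_\rho(x)-M_\rho(x')\}\theta|. \tag{A1}$$

Let $x(t)$ be the point of $\mathcal K$ nearest to $X(t)$. This process also satisfies C1. Let $E_i$ be the event that $x_j(U_i)=X_{ij}$ for all $j\in J$.

Take a compactly supported orthogonal wavelet basis of $L_2(\mathbb R)$ with more than $\mu+1$ continuous derivatives [16], including the scaling functions at the coarsest level. Dilate it so that its elements $\psi_I$ have scales $w_I\in\{h,h/2,\dots\}$, and normalize them to have supremum norm one. Translate it, changing a sign if necessary, so that one scaling function satisfies $\psi_0(u)=1$. Write $f_I=\langle f,\psi_I\rangle/\langle\psi_I,\psi_I\rangle$.

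At each scale the supports have bounded overlap. Summing over scales therefore bounds the Hölder norm:

$$\Big\|\sum_If_I\psi_I\Big\|_{C^\alpha}\le C\sum_ww^{-\alpha}\max_{w_I=w}|f_I|. \tag{A2}$$

**Lemma A3.** *Assume C1. Let $\rho$ be a value of $R_\mu(\cdot)$, let $h\to0$, and let $v\in\mathbb R^{\mathcal A}$ be a bounded function of the design with $M_\rho(x(u))v=0$. There is a design-dependent finite sum $\Delta=\sum_I\Delta_I\psi_I$, using only wavelets supported within $Ch$ of $u$ with scales in $[h^\rho,h]$, such that:*

*(1) $|\Delta_I|\le Cw_I^\mu\,\omega(w_I)$, where $\omega>0$ is nonrandom, does not depend on $\mathcal K$ or $u$, and satisfies $\sum_w\omega(w)^{1/2}\le C$;*

*(2) $\Delta(t)-h^\mu v\psi_0(t)=O_*(h^{\mu+\kappa'})$ for some $\kappa'>0$;*

*(3) $P_{\Delta(U_i)}(X_i)\,1_{E_i}=O_*(h^{\mu\rho})$.*

**Proof.** List all values of $R_\mu(b)$, $b\in\mathbb N_0^d$, that do not exceed $\rho$, as $\rho=\rho_0>\rho_1>\dots>\rho_r=1$. Put $g_l=h^{\rho/\rho_l}$. Starting from $\Delta^0=h^\mu v\psi_0$, we construct $\Delta^1,\dots,\Delta^r$ so that

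$$\partial^bP_{\Delta^l(t)}(x(t))=O_*\big(h^{\mu\rho/\max\{R_\mu(b),\,\rho_l\}}\big)\qquad\text{for all }b\text{ and }t. \tag{A3}$$

For $l=0$ this follows from $|\Delta^0|\le Ch^\mu$.

Suppose that $f=\Delta^{l-1}$ has been constructed. Write $g=g_l$, $M=M_{\rho_{l-1}}$ and $\Pi=\Pi_{\rho_{l-1}}$. The rows of $M$ are those with $R_\mu(b)\le\rho_l$. The function $\Pi(x(t))f(t)$ annihilates these rows but is too rough, so we approximate it by a smooth function.

*Step 1: the rough part.* Let $c\ne0$ be supported on $J$, with $|c|\le D$. Then $\rho_lR_\mu(c)$ is a value of $R_\mu$ exceeding $\rho_l$, so it is at least $\rho_{l-1}$. For each row $b$ of $M$, it is also at least $R_\mu(b+c)$. By (A3) at level $l-1$, both $\partial^bP_{f(t)}(x(t))$ and $\partial^{b+c}P_{f(t)}(x(t))$ are $O_*(g^{\mu/R_\mu(c)})$.

Now use (A1) and expand $M(x(t'))f(t)$ about $x(t)$. For $|t-t'|\le Cw$ and $w\le h$, we obtain

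$$\{\Pi(x(t))-\Pi(x(t'))\}f(t)=O_*\Big(\sum_cg^{\mu/R_\mu(c)}w^{H\cdot c}\Big)=O_*\Big(g^\mu\sum_c(w/g)^{\mu_c}\Big),$$

where $\mu_c=\mu\{1-1/R_\mu(c)\}$. The last step uses $\mu_c\le H\cdot c$, which is Bernoulli's inequality. Since $0<\mu_c<\mu$, we can fix $\kappa>0$ with $\kappa\le\mu_c\le\mu-2\kappa$ for all these $c$.

Choose a point $t_I$ in the support of $\psi_I$. The $I$th coefficient of $\Pi(x(\cdot))f$ equals $\Pi(x(t_I))f_I+d_I$, where, with $w=w_I$,

$$d_I=O_*\big(g^\mu(w/g)^\kappa\big)\quad(w\le g),\qquad d_I=O_*\big(w^\mu(g/w)^{2\kappa}\big)\quad(w>g).$$

The expansion converges uniformly, because each realization of $\Pi(x(\cdot))f$ is Lipschitz with compact support.

*Step 2: truncation.* Define

$$\Delta^l_I=\Pi(x(t_I))f_I+d_I\,1\{w_I>g,\ |d_I|\le w_I^\mu(g/w_I)^\kappa\}.$$

At a scale $w>g$, the discarded part of $d_I$ is bounded, for any $p\ge1$, by

$$|d_I|^p\{w^\mu(g/w)^\kappa\}^{1-p}=O_*\big(w^\mu(g/w)^{\kappa(p+1)}\big).$$

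For large $p$ this is $O_*(g^\mu\cdot g/w)$. The discarded parts thus decay geometrically on both sides of the scale $g$, and bounded overlap gives

$$\Delta^l(t)-\Pi(x(t))f(t)=O_*(g^\mu). \tag{A4}$$

*Step 3: the induction.* Since $M\Pi=0$, (A4) proves (A3) when $R_\mu(b)\le\rho_l$. Also $(\mathrm{Id}-\Pi)f=M^+Mf=O_*(g_{l-1}^\mu)$, so

$$\Delta^l(t)-\Delta^{l-1}(t)=O_*(g_{l-1}^\mu).$$

When $R_\mu(b)\ge\rho_{l-1}$, we have $g_{l-1}^\mu\le h^{\mu\rho/R_\mu(b)}$. Hence (A3) is preserved for these $b$ as well.

*Step 4: conclusion.* Take $\Delta=\Delta^r$. Each step enlarges the support by at most $Ch$. Projections do not increase norms, so (1) holds with

$$\omega(w)=\sum_{l=0}^r(g_l/w)^\kappa\,1\{w\ge g_l\}.$$

If $r=0$, (2) is trivial. Otherwise, the steps $l\ge2$ change the function by $O_*(g_1^\mu)$. The first step changes it by $O_*(g_1^\mu+h^{\mu+\min_JH_j})$, because $\Pi_\rho(x(u))v=v$. This proves (2).

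On $E_i$, the difference $X_i-x(U_i)$ vanishes on $J$. Taylor's formula then expresses $P_{\Delta(U_i)}(X_i)$ through derivatives with $R_\mu(b)=1$, and (A3) at level $r$ gives (3). □

**Lemma A4.** *Assume C1–C2. Let $\rho=R_\mu(a;\mathcal A)$, $h\to0$ and $nh\to\infty$. For every $\gamma>0$ there is $C$ such that, with design probability $1-\gamma$, some $\Delta$ of the form in Lemma A3 satisfies property (1) there and*

$$|\Delta_a(u)|\ge h^\mu/C,\qquad\sum_iP_{\Delta(U_i)}(X_i)^2\le Cnh^{2\mu\rho+1}.$$

*Here $\Delta_a$ is the component of $\Delta$ indexed by $a$.*

**Proof.** By C1–C2, all $|X_j(u)|$ are bounded and bounded away from zero with probability arbitrarily near one. By tightness, we can choose one box $\mathcal K$ for each sign pattern on $J$ with the following property: with design probability $1-\gamma/2$, for one of these boxes $E_i$ holds whenever $|U_i-u|\le Ch$.

By the minimality of $\rho$ in (3), there is $v^0$ in the kernel of $M_\rho(1,\dots,1)$ with $v^0_a=1$. Put $v_c=v^0_c\,x(u)^{-c}$. Then $M_\rho(x(u))v=0$, the vector $v$ is bounded, and $|v_a|$ is bounded away from zero. Apply Lemma A3 to each of the finitely many boxes, and use Markov's inequality. □

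**Proof of Theorem 1.** By Lemma A2, the worst-case conditional root mean squared error of $\hat F_b(u)$ is $O_p(\delta_n(R(b)))$. The factors $X(u)^{b-a}$ in (5) are $O_p(1)$ by C1–C2. This proves the upper bound.

For the lower bound, apply Lemma A4 with $\mu=\alpha$ and $nh^{2\alpha\rho+1}=1$. By (A2), $\eta\Delta\in\mathcal H(\mathcal A)$ for a small constant $\eta$. Given $X$, the Kullback–Leibler divergence between the parameters $0$ and $\eta\Delta$ is at most $C\eta^2$. Their total variation distance is therefore at most $1/4$ when $\eta$ is small. Their values of $\theta_a(u)$ differ by at least $\eta\delta_n(\rho)/C$. Under one of the two parameters, any estimator errs by at least half this amount with probability at least $3/8$. □

**Proof of Theorem 2.** (1) Fix $b$, and write $\tau=\tau_n(R(b))=h^\alpha$, so that $nh^{2\alpha R(b)+1}=h^{1/2}$. Given $X$, the variables $\hat F_b(t;h)$ in $T_b$ are independent and Gaussian. Denote their means by $m_t$. Lemma A2 gives $V_t=O_*(\tau^2h^{-1/2})$, and hence

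$$\sup_\theta\,h\sum_t\{m_t-F_b(t)\}^2=O_p(\tau^2),\qquad h^2\sum_tV_t^2=O_p(\tau^4),\qquad h\max_tV_t=o_p(\tau^2).$$

Restrict to a design event of probability at least $1-\gamma$ on which these bounds hold with fixed constants for all $b$. We also require on this event that $X(u)$ is bounded and that the risk bounds for $\hat F_b(u)$ hold. With $B=h\sum_tm_t^2$,

$$E(T_b\mid X)=B,\qquad\operatorname{Var}(T_b\mid X)=h^2\sum_t(4m_t^2V_t+2V_t^2)\le C(\tau^2B+\tau^4).$$

If $b\notin\bar{\mathcal S}$, then $F_b\equiv0$ and $B\le C\tau^2$. For large $\lambda$, Chebyshev's inequality shows that with conditional probability at least $1-\gamma/2$, no such $T_b$ exceeds its threshold and

$$|\hat F_b(u)-F_b(u)|\le\lambda\delta_n(R(b))\qquad\text{for all }b\in\mathcal A.$$

On this event $\hat{\mathcal S}\subset\bar{\mathcal S}$, and every $b\notin\hat{\mathcal S}$ has $|F_b(u)|\le2\lambda\delta_n(R(b))$. Comparing (7) with (5) bounds the estimation error by $C\sum_{a\le b\in\bar{\mathcal S}}\delta_n(R(b))$. By (4), this is the stated bound.

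If $b$ is maximal in $\mathcal S$, then $F_b=b!\,\theta_b$. Lagrange interpolation at the $\nu+1$ nearest grid points gives

$$\|\theta_b\|_2^2\le Ch\sum_t\theta_b(t)^2+Ch^{2\alpha}\le C'(B+\tau^2).$$

When $\|\theta_b\|_2/\tau$ exceeds a large enough constant, Chebyshev's inequality therefore gives $T_b>\lambda^2\tau^2$ with conditional probability at least $1-\gamma/(2|\mathcal A|)$.

(2) Use the same $h$ and the hierarchical model $\{c:c\le b\}$. Choose $\mathcal K$ so large that all $E_i$ hold with design probability $1-\gamma/2$. Apply Lemma A3 with $\mu=\alpha$ and $\rho=R(b)$ at centers $u_1,\dots,u_N$, where $N\asymp1/h$. Space the centers so that the resulting functions $\Delta^{[1]},\dots,\Delta^{[N]}$ have disjoint supports in $(0,1)$. At $u_l$, let $v$ be the coefficient vector of $\prod_j\{x_j-x_j(u_l)\}^{b_j}$, so that $v_b=1$.

Let $\theta^0_a=L/2$ for $a\in\mathcal S\setminus\{b\}$, and let $\theta^0_b=0$. Consider the alternatives $\theta^0+\eta\sum_l\pm\Delta^{[l]}$. For small $\eta$, (A2) shows that they lie in $\mathcal H(\mathcal S)$ and that their other coefficients are at least $L/4$. By Lemma A3(2), with design probability tending to one they all have $\|\theta_b\|_2\ge\eta\tau/C$.

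Put $S_l=\sum_iP_{\Delta^{[l]}(U_i)}(X_i)^2\,1_{E_i}$. Then $S_l=O_*(h^{1/2})$, so $\sum_lS_l^2=O_p(1)$. When all $E_i$ hold, the chi-square divergence of the uniform mixture of the alternatives from $\theta^0$ is

$$\prod_l\cosh(\eta^2S_l/\sigma^2)-1\le\exp\Big(\frac{\eta^4}{2\sigma^4}\sum_lS_l^2\Big)-1 .$$

For small $\eta$, the total variation distance is thus at most $\gamma$ with the required design probability. □

**Proof of Theorem 3.** By (4), there is $b\in\mathcal S$ with $b\ge a$ and $R(b)=R(a;\bar{\mathcal S})$. Let $\mathcal B=\{c:c\le b\}$ and $\mathcal B^-=\mathcal B\setminus\{b\}$. Both sets are hierarchical, and $R(a;\mathcal B)=R(b)$.

Take $\eta\Delta$ from the proof of Theorem 1 for the model $\mathcal B$, with design probability $3/4$. Let $\theta^1$ have the single nonzero component $\theta^1_b=\eta\Delta_b$, and let $\theta^2=\theta^1-\eta\Delta$. Then $\theta^1\in\mathcal H(\mathcal S)$ and $\theta^2\in\mathcal H(\mathcal B^-)$. Their conditional laws are within $1/4$ in total variation, and

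$$|\theta^1_a(u)-\theta^2_a(u)|\ge\eta\,\delta_n(R(b))/C.$$

If $a=b$, the oracle property on $\mathcal B^-$ requires $\tilde\theta_a=0=\theta^2_a(u)$. If $a\ne b$, then $R(a;\mathcal B^-)<R(b)$, because all $H_j>0$. In either case, under $\theta^2$,

$$|\tilde\theta_a-\theta^2_a(u)|\le\eta\,\delta_n(R(b))/(2C)$$

with conditional probability at least $3/4$ for large $n$. Under $\theta^1$ the same event has probability at least $1/2$, and on it the error is at least $\eta\,\delta_n(R(b))/(2C)$. The two design events intersect in probability at least $1/2$.

For the last assertion, take a nonhierarchical $\mathcal S$ and $a\in\bar{\mathcal S}\setminus\mathcal S$. Run the argument on the design event on which the oracle property holds for the enlarged family. Under $\theta^1$ it gives $\tilde\theta_a\ne0$ with conditional probability at least $1/2$, which contradicts the property on $\mathcal S$. □

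**Proof of Theorem 4.** *Upper bound.* Fix $b$ and put $k=|b|$. The bandwidths satisfy

$$h_1^{2\alpha+1}=1/n,\qquad h_{l+1}^{2\alpha+1}=h_l^{2\alpha}.$$

With $A_l=\prod_{l<i\le k}h_i^{-1/2}$, these identities give

$$A_0^2/n=A_l^2h_l^{2\alpha}=h^{2\alpha+1}\qquad(1\le l\le k). \tag{A5}$$

By Lemma A2(1), the errors $\varepsilon_i$ contribute a mean square of at most $CA_0^2/(nh)=Ch^{2\alpha}$ to $\hat F_b(u;h)$.

Let $r_l(t)$ be the error made by stage $l$ when it is applied to the exact derivative curve. The last stage contributes $O_*(h^\alpha)$. For $l\le k$, stage $l$ contributes $\sum_tW_tr_l(t)$, a sum over $h/h_l$ grid points with $W_t=O_*(A_lh_l/h)$. The $W_t$ are measurable with respect to the $\sigma$-field $\mathcal G_l$ generated by $X$ on the grid of mesh $h_l$ in $[u,u+h]$.

The Brownian bridges between these grid points are symmetric, mutually independent, and independent of $\mathcal G_l$. Hence the $r_l(t)$ are conditionally independent, and each is $O_*(h_l^{\alpha-1/2})$. We claim that

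$$E\{r_l(t)\mid\mathcal G_l\}=O_*(h_l^\alpha).$$

The substitution $z\mapsto z-sZ(1)$ preserves both $\mathcal P$ and the functional $\partial_z^cQ(0,0)$. The weights $w_i$ of stage $l$ therefore depend only on the bridge. They are odd functions of it, since $|c_l|=1$. Now

$$r_l(t)=\sum_iw_i\,\partial^{b'}P_{\xi(t_i)}(X(t_i)),$$

where $b'=c_1+\dots+c_{l-1}$, the $t_i$ are the points of the block, and $\xi=O(h_l^\alpha)$ is the nonrandom Taylor remainder of $\theta$. Replacing $X(t_i)$ by $X(t)$ changes this sum by $O_*(h_l^\alpha)$. The new sum has conditional mean zero by symmetry, which proves the claim.

By (A5),

$$E\Big(\sum_tW_tr_l(t)\Big)^2\le CA_l^2\Big(h_l^{2\alpha}+\frac{h_l}{h}\,h_l^{2\alpha-1}\Big)\le C'h^{2\alpha}.$$

For $|b|\le k(a;\mathcal A)$ we have $h^\alpha\le\delta_n^*$, so (5) gives the upper bound.

*Lower bound.* We shift a smooth prior, as in the van Trees method [17]. Apply Lemma A4 with $\mu=\alpha+1/2$, $\gamma=1/10$ and $nh^{2\mu\rho}=1$. Here $\rho=(\mu/\alpha)^{k(a;\mathcal A)}$, so $h^\alpha=\delta_n^*$.

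On the nonrandom finite set of wavelets allowed in Lemma A3, define

$$\vartheta=\eta_0\sum_Iw_I^\alpha\,\omega(w_I)^{1/2}\,\xi_I\psi_I .$$

The coordinates of the vectors $\xi_I$ are independent, independent of $X$, and have density $\cos^2(\pi x/2)$ on $[-1,1]$. By (A2), $\vartheta\in\mathcal H(\mathcal A)$ for a small fixed $\eta_0$.

Condition on a design in the event of Lemma A4, and put $\Delta'=\eta h^{-1/2}\Delta$. The cosine density has finite Fisher information, so shifting it by $y$ costs at most $Cy^2$ in squared Hellinger distance. The squared Hellinger distance between the laws of $\vartheta$ and $\vartheta+\Delta'$ is therefore at most

$$C\eta^2\sum_w\frac hw\cdot\frac{h^{-1}w^{2\mu}\omega(w)^2}{w^{2\alpha}\omega(w)}=C\eta^2\sum_w\omega(w)\le C'\eta^2 .$$

Also $\sum_iP_{\Delta'(U_i)}(X_i)^2\le C\eta^2$.

Generate $Y$ from $\vartheta$. The last two bounds show that, for small $\eta$, the laws of $(\vartheta,Y)$ and $(\vartheta+\Delta',Y)$ are within $1/5$ in total variation. An estimator cannot be closer than $|\Delta'_a(u)|/2$ to both $\vartheta_a(u)$ and $\vartheta_a(u)+\Delta'_a(u)$. Its error is thus at least $|\Delta'_a(u)|/2\ge\eta\delta_n^*/(2C)$ with conditional probability at least $2/5$.

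The prior does not depend on the design. Averaging over the design therefore bounds the worst-case probability from below by $(9/10)(2/5)>1/3$. □

**Proof of Proposition 1.** Put $s_i=(U_i-u)/h$, and define $Z$ with base point $u$. Since $\mathcal A$ is hierarchical, the regressors $s^pX^c$ span the same space as the regressors $s^pZ^c$. Since $a$ is maximal, the estimator is $h^{-H\cdot a}$ times the fitted coefficient of $Z^a$. It thus equals $h^{-H\cdot a}\sum_iw_iY_i$, where

$$\sum_iw_iZ(s_i)^a=1.$$

All sums are over $|s_i|\le1$.

Lemma A1, applied with a large enough $D$ on an interval where the kernel is bounded below, gives $\sum_iw_i^2=O_p(1/(nh))$. The Cauchy–Schwarz inequality and C1 give the reverse bound. The conditional standard deviation is therefore $\asymp_ph^{-H\cdot a}(nh)^{-1/2}$.

Let $g$ be the convolution of $Z(\cdot)^a$ with a smooth, compactly supported probability kernel of width $\epsilon$. By C1,

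$$E\sum_i\{Z(s_i)^a-g(s_i)\}^2\le Cnh\,\epsilon^{2\min_jH_j}.$$

For a small fixed $\epsilon$, we thus have $\sum_iw_ig(s_i)\ge1/2$ with design probability arbitrarily near one. Multiply $g$ by a smooth cutoff equal to one on $[-1,1]$. Its Hölder norm is then $O_p(1)$. For small $\eta$, the parameter whose only nonzero component is $\theta_0(t)=\eta h^\alpha g((t-u)/h)$ lies in $\mathcal H(\mathcal A)$, again with design probability near one. It produces a bias of at least $\eta h^{\alpha-H\cdot a}/2$.

Finally, for every $h\le1$,

$$h^{-H\cdot a}\{h^\alpha+(nh)^{-1/2}\}\ge n^{-(\alpha-H\cdot a)_+/(2\alpha+1)}.\qquad\square$$

**Proof of Proposition 2.** Put $\rho=1/\zeta_*$. For dyadic $h$, sample the path with $n=\lceil h^{-4\alpha\rho}\rceil$. Fix $\eta>0$. By the Borel–Cantelli lemma, the maximum of $O(n)$ variables that are $O_*(1)$ is almost surely at most $h^{-\eta}$ for all small $h$.

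Apply Lemma A2(2) without noise, and then (5). Polynomial interpolation extends the resulting bound from the design points in $(0,1-2h]$ to all of $[0,1]$. Thus, for a finite random $C$ and all $\theta\in\mathcal H(\mathcal A)$,

$$\max_a\|\theta_a\|_\infty\le Ch^{-\eta}\big(h^\alpha+h^{\alpha-\alpha\rho}\|F_0\|_\infty\big).$$

When $\|F_0\|_\infty$ is small, choose $h^{\alpha\rho}\asymp\|F_0\|_\infty$, or let $h\to0$ if it vanishes. Otherwise use $\|\theta_a\|_\infty\le L$. Since $\eta$ is arbitrary, this proves the first claim.

For the second claim, let $\mathcal K$ be a cube with integer vertices that contains the path; there are only countably many such cubes. Take $|a|=k$, and apply Lemma A3 with $\mu=\alpha$ and $v$ the coefficient vector of $\prod_j\{x_j-x_j(u)\}^{a_j}$. Almost surely, for all small $h$, the function $\Delta$ has bounded Hölder norm and satisfies

$$\Delta_a(u)\ge h^\alpha/2,\qquad\max_i|P_{\Delta(U_i)}(X_i)|\le h^{\alpha\rho-\eta}.$$

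Between design points, $P_{\Delta(t)}(X(t))$ changes by $O(n^{-1/3})=o(h^{\alpha\rho})$ along the Brownian path. Applying the proposed inequality to a fixed small multiple of $\Delta$ and letting $h\to0$ forces $\zeta(\alpha\rho-\eta)\le\alpha$. Hence $\zeta\le\zeta_*$. □
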